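\documentclass[acmsmall,nonacm,screen]{acmart}
\usepackage{xspace,booktabs}

\newcommand{\Opt}{\ensuremath{\texttt{OPT}}\xspace}
\newcommand{\Alg}{\ensuremath{\texttt{ALG}}\xspace}
\newcommand{\CR}{\ensuremath{\texttt{CR}}\xspace}
\newcommand{\CRP}{\ensuremath{\texttt{CR}_{\mathrm{peak}}}\xspace}
\newcommand{\gbp}{\texttt{GBP}\xspace}
\newcommand{\dgbp}{$d$-\texttt{GBP}\xspace}
\newcommand{\FF}{\texttt{FirstFit}\xspace}
\newcommand{\OF}{\texttt{OverlapFit}\xspace}
\newcommand{\HF}{\texttt{HeadFit}\xspace}
\newcommand{\Ex}{\mathbb{E}}

\title{Green Bin Packing with Many Resources: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In green bin packing, a server of capacity $1$ costs $1$ to open, and load above a green level $G$ is charged at rate $\beta$. The model was introduced for a single resource, where it changes the competitive ratio of bin packing by a constant factor. We show that with $d$ resources or time slots it changes the order of growth. Hard capacities force a ratio nearly linear in $d$, and so do the threshold algorithms proposed for one resource. In contrast, for every fixed $\beta>0$ and $0<G<1$ the optimal ratio is $\Theta(\sqrt d)$. The same holds for every fixed convex penalty that is zero up to $G$ and positive above it.

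For the linear penalty we also determine the dependence on the price. If $\beta\min\{G,1-G\}\ge1$ and $\beta G\le d/\ln^2d$, the optimal ratio is $\Theta(\sqrt{\beta Gd})$ with absolute constants. If $G$ is fixed, $\beta\to\infty$ and $\beta=o(d/\ln^2d)$, the leading constant lies between $1$ and $\sqrt2$, and it equals $1$ when the peak demand is known in advance. Our algorithms are deterministic, and our lower bounds hold for the asymptotic ratio of randomized algorithms.
\end{abstract}

\maketitle

\section{Introduction}

Cloud operators can often exceed the nominal capacity of a server at a price, by overcommitting it or by drawing power from the grid. Bibbens, Sigrist, Sun, Kamali and Hajiesmaili~\cite{GBP} modeled this option as \emph{green bin packing} (\gbp). Each bin costs $1$, its \emph{green} space up to level $G$ is free, and its \emph{black} space between $G$ and $1$ costs $\beta$ per unit. They analyzed classic algorithms run with an effective capacity, or threshold, between $G$ and $1$. They named multidimensional items, adaptive or randomized thresholds, and convex costs as open directions.

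Behind these directions is one question: \emph{how much does the option to overfill help an online algorithm, and how should it be used?} With one resource the answer can only be a small constant, because all the optimal ratios lie between $1$ and $2$. But a job has a demand for each resource and each time slot, and with $d$ such coordinates online packing is much harder. \FF is $(d+0.7)$-competitive~\cite{GGJY}, and no algorithm improves on it by more than a polylogarithmic factor~\cite{ACKS,BCEL}.

This paper answers the question for the $d$-dimensional problem, \dgbp. Any fixed amount of black space, at any fixed positive price, lowers the optimal ratio to $\Theta(\sqrt d)$. No choice of thresholds obtains this gain.

\subsection{Contribution}

Table~\ref{tab:results} summarizes the results. Throughout, $\beta>0$, $0<G<1$ and $d\ge2$.

\paragraph{Fundamental algorithmic ideas.}
Threshold versions of \texttt{NextFit} and \texttt{AnyFit} have ratio at least $Gd$, and at least $d$ if $\beta G\ge1$. This holds even if each bin has its own random or history-dependent threshold (Proposition~\ref{prop:threshold}). Our algorithm \OF instead tests the average load of a bin, weighted by the demands of the arriving item. Its ratio is $O(\sqrt d)$ for fixed $\beta$ and $G$. If $\beta\min\{G,1-G\}\ge1$, the ratio is at most $3\sqrt{\beta Gd}$ (Theorem~\ref{thm:overlap}).

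\paragraph{Matching lower bounds.}
Every randomized algorithm has asymptotic ratio $\Omega(\sqrt{\beta Gd})$ when $\beta G\le d/\ln^2d$ (Theorem~\ref{thm:lower}). So where both conditions hold, the ratio is determined up to an absolute constant in all three parameters. In the whole regime $\beta G\ge1$, we determine it up to a factor $O(\ln d)$.

\paragraph{The leading constant.}
Let $G$ be fixed, $\beta\to\infty$ and $\beta=o(d/\ln^2d)$. A second algorithm, \HF, is then within a factor $\sqrt2+o(1)$ of the best possible. If it is told one number, the peak demand, it is optimal up to a factor $1+o(1)$, and its ratio is $(1+o(1))\sqrt{\beta Gd}$ (Theorem~\ref{thm:head} and Corollary~\ref{cor:main}).

\paragraph{Convex costs.}
The order $\sqrt d$ does not depend on the shape of the penalty. It is tight for every fixed convex penalty that vanishes up to $G$ and is positive above it (Theorem~\ref{thm:convex}).

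These results concern growth in $d$. They do not close the constant gaps left in~\cite{GBP} for $d=1$.

\begin{table}[t]
\centering
\caption{Bounds on the optimal asymptotic competitive ratio of \dgbp. Here $\kappa=\beta G+G/(1-G)$. Hidden constants are absolute except in the first row.}
\label{tab:results}
\small
\begin{tabular}{lcc}
\toprule
Regime & Lower bound & Upper bound\\
\midrule
$G$ and a linear or convex penalty fixed & $\Omega(\sqrt d)$ & $O(\sqrt d)$\\
$\beta G\ge1$ & $\Omega(\min\{d,\sqrt{\kappa d}\}/\ln d)$ & $2\min\{d,\sqrt{\kappa d}\}$\\
$\beta\min\{G,1-G\}\ge1$, $\beta G\le d/\ln^2d$ & $\Omega(\sqrt{\beta Gd})$ & $3\sqrt{\beta Gd}$\\
$G$ fixed, $\beta\to\infty$, $\beta=o(d/\ln^2d)$ & $(1-o(1))\sqrt{\beta Gd}$ & $(\sqrt2+o(1))\sqrt{\beta Gd}$\\
\quad the same, with known peak & $(1-o(1))\sqrt{\beta Gd}$ & $(1+o(1))\sqrt{\beta Gd}$\\
\bottomrule
\end{tabular}
\end{table}

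\subsection{Overview of Techniques}

\paragraph{Charging black space to pairs of items.}
Measure sizes in units of $G$. Apart from what single items use on their own, the black volume of a bin is at most the sum of the inner products of its pairs of items. Spreading the items over $\alpha$ times as many bins divides this sum by $\alpha$. Balancing the two costs gives the square root.

\paragraph{A packing decided after the algorithm has acted.}
In our lower bounds each item has two candidate bins in a hidden packing, and a coin chooses between them after the algorithm has placed the item. Later items put small demands wherever both of their candidates have room. Every large online bin then collides with every arriving item on about a quarter of its contents. Bins of logarithmic size can escape, but below the price $d/\ln^2d$ they are already too expensive to open. For this reason no logarithmic factor is lost.

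\paragraph{Heads and tails.}
When black space is expensive, it is cheap to avoid all collisions except those between a nearly full entry, a \emph{head}, and small entries, the \emph{tails}. The worst coordinate carries half of its volume in each form. Our algorithm and our adversary both reach this case, which fixes the leading constant. A smooth penalty makes tails cheap, so for convex costs we use a second construction, based on an affine plane.

\section{Related Work}

One-dimensional packing with a price for overfilling has also been studied as extensible bin packing~\cite{CL,Levin} and, for the absolute competitive ratio, as bin packing with overload cost~\cite{LS}.

The closest work is on online vector bin packing with hard capacities. Azar, Cohen, Kamara and Shepherd~\cite{ACKS} proved a lower bound of $\Omega(d^{1-\varepsilon})$ on the absolute ratio. They also proved $\Omega(d^{1/B-\varepsilon})$ for bins $B$ times as large as the largest entry, and showed that the right exponent for $0/1$ vectors is $1/2$. Balogh, Cohen, Epstein and Levin~\cite{BCEL} proved $\Omega(d/\log^2d)$ for the asymptotic ratio. Hard $0/1$ instances carry over to \dgbp, so the exponent $1/2$ in our lower bounds has a precedent in~\cite{ACKS}. What is new is an upper bound for arbitrary vectors, lower bounds on the asymptotic ratio that match it, the dependence on the price, and the leading constant. Constant ratios are known when all entries are small, for packing~\cite{ACFR} and for scheduling~\cite{ADS}. We make no assumption on the entries.

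We borrow several ideas. Hiding a coloring and revealing it one step late is due to Halld\'orsson and Szegedy~\cite{HS}. Encoding a conflict by a unit entry and a small entry appears in~\cite{ACKS}. Greedy assignment by a quadratic potential is standard in load balancing~\cite{AAGKKV}; see~\cite{IKKP} for vector loads. Inner products are also used in packing heuristics~\cite{PTUW}.

\section{Model and Preliminaries}

\subsection{Problem Definition}

In \dgbp, nonzero items $a_1,\dots,a_n\in[0,1]^d$ arrive one at a time. Each must be placed in a bin at once and for good. The load $L$ of a bin is the sum of its items and must lie in $[0,1]^d$. A nonempty bin costs
\[
1+\beta\sum_{k=1}^d(L_k-G)^+ .
\]
For $d=1$ this is \gbp. An algorithm is $R$-competitive if $\Ex[\Alg(\sigma)]\le R\cdot\Opt(\sigma)+c$ for every input $\sigma$, where $c$ may depend on $\beta$, $G$ and $d$. We write \CR for the infimum of the achievable $R$. Our algorithms are deterministic with $c=1$, and our lower bounds allow randomization. Every statement about \CR therefore holds for both classes of algorithms.

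The \emph{peak} of an input is
\[
P=\max_k\sum_i\min\{a_{ik}/G,\,1\}.
\]
We write \CRP for the optimal ratio of algorithms that are told $P$ in advance. Clearly $\CRP\le\CR$.

\subsection{Motivating applications}

A coordinate can stand for a resource, a time slot, or a resource in a time slot. For carbon-aware placement, an item is the power profile of a long-running job, and black volume is energy drawn beyond the clean supply of a site. For overcommitment, an item is the utilization profile of a virtual machine. Operators exploit such profiles by combining machines whose peaks fall at different times~\cite{Coach}. In both cases $d$ can be large even when there are few physical resources.

\subsection{Rescaling and two basic bounds}

From now on we divide all sizes by $G$. The green level becomes $1$, the capacity becomes $1+\eta$, and black volume has price $b$, where
\[
b=\beta G,\qquad \eta=\frac{1-G}{G}.
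\]
Note that $b\eta=\beta(1-G)$. Let $\kappa=b+1/\eta$. Let $\gamma=1$ if $b\ge1$, and $\gamma=G$ otherwise. Then
\begin{equation}\label{eq:gamma}
1+b(x-1)^+\ge\gamma x\qquad\text{for }0\le x\le1+\eta=1/G .
\end{equation}

For a rescaled item $a_i$, define its \emph{truncation} $v_i$ by $v_{ik}=\min\{a_{ik},1\}$ and its \emph{excess} by $e_i=\sum_k(a_{ik}-1)^+$. Put $E=\sum_ie_i$. The \emph{truncated load} of a bin is the sum of the truncations of its items. We have $P=\max_k\sum_iv_{ik}$, so $\sum_i\|v_i\|_1\le dP$.

\begin{lemma}\label{lem:pairs}
A set $X$ of items with truncated load $x$ has black volume $\sum_{i\in X}e_i+\sum_k(x_k-1)^+$. Moreover,
\[
\sum_k(x_k-1)^+\le Q(X):=\sum_{\{i,j\}\subseteq X}\langle v_i,v_j\rangle ,
\]
where the sum is over pairs of distinct items.
\end{lemma}
\begin{proof}
Fix a coordinate $k$. If no entry exceeds $1$, truncation changes nothing. Otherwise $x_k\ge1$, and the true load exceeds $x_k$ by the total excess in this coordinate. This gives the identity.

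For the inequality, add the items one at a time. It suffices to show $(z+v-1)^+-(z-1)^+\le zv$ for $z\ge0$ and $v\in[0,1]$. If $z\ge1$, the left side is $v$. If $z<1$, use $(1-z)(1-v)\ge0$.
\end{proof}

\begin{lemma}\label{lem:opt}
$\Opt\ge bE+\gamma P$.
\end{lemma}
\begin{proof}
Apply the identity of Lemma~\ref{lem:pairs} to each bin, and use \eqref{eq:gamma} in a coordinate that attains the peak.
\end{proof}

\section{New design challenges for \dgbp}

Call an algorithm a \emph{threshold algorithm} if it behaves as follows on items with entries at most $1$. It gives each bin, on opening, a threshold in $[1,1+\eta]$, chosen by any rule. It keeps every coordinate of the bin within that threshold. It opens a new bin only if the most recently opened bin cannot take the item. This covers the vector versions of the \texttt{NextFit} and \texttt{AnyFit} algorithms of~\cite{GBP}, with fixed, random or history-dependent thresholds.

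\begin{proposition}\label{prop:threshold}
Every threshold algorithm has competitive ratio at least $\gamma d$.
\end{proposition}
\begin{proof}
Take integers $Z>d$ and $M$, and let $\delta_t=Z^{t-d-1}$. Phase $t=1,\dots,d$ consists of $M(1-d/Z)/\delta_t$ identical items. Each has entry $\delta_t$ in coordinate $t$, entry $\delta_t/Z$ in the earlier coordinates, and $0$ in the later ones. Dividing every phase evenly among $M$ bins gives loads at most $(1-d/Z)(1+d/Z)\le1$. So $\Opt\le M$.

Consider a bin opened in phase $t$ that is not the last one opened in that phase. It was unable to take an item of phase $t$, so it has less than $\delta_t$ room in coordinate $t$. Items of later phases have entry at least $\delta_t$ there. Hence this bin only ever holds items of phase $t$.

At most $d$ bins are not of this kind, and together they hold at most $d(1+\eta)$ in any coordinate. By \eqref{eq:gamma},
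\[
\Alg\ge\gamma d\bigl(M(1-d/Z)-d(1+\eta)\bigr).
\]
Let $M\to\infty$ and then $Z\to\infty$.
\end{proof}

The weakness is that one full coordinate blocks an item that barely uses it. Raising the threshold only moves the level at which this happens. Our algorithms weigh each coordinate by how much of it the item needs.

\section{Algorithms for \dgbp}

\subsection{Summary of results}

Both algorithms keep a set of \emph{active} bins. To \emph{replace} an active bin means to stop using it and to put the current item in a new active bin.

\paragraph{\OF}
Let $\tau=1/\sqrt{\kappa d}$. When item $i$ arrives, select any active bin whose truncated load $x$ satisfies
\begin{equation}\label{eq:test}
\langle v_i,x\rangle\le\tau\|v_i\|_1 .
\end{equation}
If there is none, put the item in a new active bin. If the selected bin can take the item within capacity $1+\eta$, put it there. Otherwise replace the selected bin.

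\begin{theorem}\label{thm:overlap}
For all $\beta>0$ and $0<G<1$, the competitive ratio of \OF is at most
\[
\max\Bigl\{\frac{2\sqrt{\kappa d}}{\gamma},\ 1+\frac{2}{b\eta}\Bigr\}.
\]
If $b\ge1$ and $b\eta\ge1$, this is at most $3\sqrt{bd}$. If $b\ge1$, then $\CR\le2\min\{d,\sqrt{\kappa d}\}$.
\end{theorem}

\paragraph{\HF}
Assume $b\ge\max\{25,4/\eta^2\}$ and let $\theta=1/\sqrt b$. Thus $\theta\le1/5$ and $\theta\le\eta/2$. Call an entry $v_{ik}$ a \emph{head} if $v_{ik}\ge1-2\theta$, and a \emph{tail} otherwise. Let $h(i,j)$ be the sum, over the coordinates in which exactly one of $v_i,v_j$ has a head, of the other item's entry. Define
\[
\phi(i,j)=b\,h(i,j)+\frac{\langle v_i,v_j\rangle}{\theta},\qquad
F_i=\sum_{j<j'\le i}\phi(j,j'),\qquad
\Gamma=d\Bigl(\frac{b}{4(1-2\theta)}+\frac1{2\theta}\Bigr).
\]
When item $i$ arrives, first add empty bins until there are $m_i$ active bins. Here $m_i=\lfloor\sqrt\Gamma P\rfloor+1$ if the peak is known, and $m_i=\lfloor\sqrt{2F_i}\rfloor+1$ otherwise. Select an active bin $X$ that minimizes $\sum_{j\in X}\phi(i,j)$. If $Q(X\cup\{i\})\le\theta$ and the capacity is respected, put the item in $X$. Otherwise replace $X$.

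\begin{theorem}\label{thm:head}
Let $b\ge\max\{25,4/\eta^2\}$. The competitive ratio of \HF is at most $(\sqrt b+3)\sqrt d$ if the peak is known, and at most $\sqrt2\,(\sqrt b+3)\sqrt d$ otherwise.
\end{theorem}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:overlap}}
We bound the active bins, the black volume and the replaced bins in turn.

Suppose item $i$ raises the number of active bins from $m$ to $m+1$. Then all $m$ bins failed \eqref{eq:test}. Summing over them gives $m\tau\|v_i\|_1\le P\|v_i\|_1$. So there are never more than $P/\tau+1$ active bins.

Let $q_i$ be the left side of \eqref{eq:test} for the bin selected by item $i$, and let $q_i=0$ if no bin was selected. Then $\sum_iq_i\le\tau dP$. By Lemma~\ref{lem:pairs}, the total black volume is at most $E+\tau dP$.

Suppose item $i$ replaces bin $X$. Then $X\cup\{i\}$ has black volume greater than $\eta$, so
\[
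\eta<\sum_{j\in X\cup\{i\}}e_j+\sum_{j\text{ selected }X}q_j .
\]
Over all replacements, each $q_j$ appears at most once and each $e_j$ at most twice. There are therefore at most $(2E+\tau dP)/\eta$ replacements. In total,
\[
\Alg\le1+\frac P\tau+\kappa\tau dP+\Bigl(b+\frac2\eta\Bigr)E
=1+2\sqrt{\kappa d}\,P+\Bigl(1+\frac2{b\eta}\Bigr)bE .
\]
Lemma~\ref{lem:opt} gives the first claim. If $b\ge1$ and $b\eta\ge1$, then $\gamma=1$ and $\kappa\le2b$, which gives the second.

Now let $b\ge1$. If $\kappa\le d$, then $1+2/(b\eta)\le2\kappa\le2\sqrt{\kappa d}$, so \OF proves the last claim. If $\kappa>d$, run \FF on the truncations with capacity $1$. This is feasible, because an entry above $1$ shares its coordinate with no other positive entry. The black volume is $E$. Any two bins have truncated volume greater than $1$ together, so there are at most $2dP+1$ bins. By Lemma~\ref{lem:opt} the ratio is at most $2d$.\qed

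\subsubsection{Proof of Theorem~\ref{thm:head}}
For the bin $X$ selected by item $i$, put $q_i=\sum_{j\in X}\langle v_i,v_j\rangle$ and $h_i=\sum_{j\in X}h(i,j)$. The active bins hold disjoint sets of earlier items, and a minimum is at most an average. Hence
\begin{equation}\label{eq:average}
bh_i+\frac{q_i}\theta\le\frac{F_i-F_{i-1}}{m_i}.
\end{equation}

\noindent\textbf{Black volume.}
Every bin $X$ satisfies $Q(X)\le\theta$. Consider a coordinate with truncated load $z>1$ and largest truncated entry $u$. Then
\[
z^2-2\theta\le\sum_{j\in X}v_{jk}^2\le uz,
\]
so $z-u\le2\theta$. Thus $u$ is a head. All other entries are tails, since $2\theta<1-2\theta$. This coordinate therefore contributes $z-u\ge z-1$ to $\sum_{\{i,j\}\subseteq X}h(i,j)$. By Lemma~\ref{lem:pairs}, the total black volume is at most $E+\sum_ih_i$.

\noindent\textbf{Replacements.}
If item $i$ replaces $X$, then $Q(X\cup\{i\})$ is the sum of $q_j$ over the items $j$ that selected $X$. So at most $\sum_iq_i/\theta$ replacements have $Q(X\cup\{i\})>\theta$. Any other replacement is caused by the capacity. By Lemma~\ref{lem:pairs}, the items of $X\cup\{i\}$ then have total excess greater than $\eta-\theta\ge\eta/2$. Each excess is counted at most twice, so there are at most $4E/\eta$ such replacements. With \eqref{eq:average},
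\begin{equation}\label{eq:headcost}
\Alg\le m_n+\sum_i\frac{F_i-F_{i-1}}{m_i}+\Bigl(1+\frac4{b\eta}\Bigr)bE .
\end{equation}

\noindent\textbf{The total score.}
Suppose coordinate $k$ of the input has $H$ heads, and tails of total size $S$. Then $(1-2\theta)H+S\le P$, so $HS\le P^2/(4(1-2\theta))$. Also $\sum_{i<j}v_{ik}v_{jk}\le P^2/2$. Summing over coordinates gives $F_n\le\Gamma P^2$.

If the peak is known, the first two terms of \eqref{eq:headcost} are therefore at most $1+2\sqrt\Gamma P$. Otherwise,
\[
\frac{F_i-F_{i-1}}{m_i}\le\sqrt{2F_i}-\sqrt{2F_{i-1}},
\]
so these terms are at most $1+2\sqrt{2F_n}\le1+2\sqrt{2\Gamma}P$. Finally, $\theta\le1/5$ and $b\theta^2=1$ give
\[
2\sqrt\Gamma=\sqrt{bd}\,\Bigl(\frac1{1-2\theta}+2\theta\Bigr)^{1/2}\le(1+3\theta)\sqrt{bd}=(\sqrt b+3)\sqrt d .
\]
Since $1+4/(b\eta)\le2$ and $\gamma=1$, Lemma~\ref{lem:opt} completes the proof.\qed

\section{General Lower Bounds}

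\subsection{Summary of results}

\begin{theorem}\label{thm:lower}
The following bounds hold for randomized algorithms, with absolute hidden constants.
\begin{enumerate}
\item[(a)] For all parameters, $\CR=\Omega(\min\{\sqrt{bd},\,d/\ln d\})$.
\item[(b)] If $d\to\infty$, $bd\to\infty$ and $b=o(d/\ln^2d)$, then $\CRP\ge(1-o(1))\sqrt{bd}$.
\item[(c)] If $\eta<1$, then $\CR=\Omega(\min\{d,\sqrt{d/\eta}\}/\ln d)$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{thm:overlap} and~\ref{thm:head}, this gives the following.

\begin{corollary}\label{cor:main}
Let $\beta>0$ and $0<G<1$.
\begin{enumerate}
\item If $\beta$ and $G$ are fixed, then $\CR=\Theta(\sqrt d)$.
\item If $\beta\min\{G,1-G\}\ge1$ and $\beta G\le d/\ln^2d$, then $\CR=\Theta(\sqrt{\beta Gd})$ with absolute constants.
\item If $G$ is fixed, $\beta\to\infty$ and $\beta=o(d/\ln^2d)$, then
\[
\CRP=(1+o(1))\sqrt{\beta Gd}\qquad\text{and}\qquad\CRP\le\CR\le(\sqrt2+o(1))\sqrt{\beta Gd}.
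\]
\item If $\beta G\ge1$, then \CR is within a factor $O(\ln d)$ of $\min\{d,\sqrt{\kappa d}\}$.
\end{enumerate}
\end{corollary}

For the last part, use Theorem~\ref{thm:lower}(a) if $b\ge1/\eta$, and Theorem~\ref{thm:lower}(c) otherwise.

\subsection{Proofs}

\subsubsection{The input}\label{sec:input}
Fix integers $T\ge2$ and $M\ge1$, and disjoint nonempty sets of coordinates $D_1,\dots,D_T$. For $s<t$ and $k\in D_s$, fix a tail size $y_{k,t}\in[0,1]$. Let $w>0$ satisfy
\[
\sum_{k\in D_s}y_{k,t}\ge w\qquad\text{for all }s<t .
\]

There are $2T$ \emph{hidden bins}, $A_z$ and $B_z$ for $z\in\mathbb Z_T$. In phase $t=1,\dots,T$ they are matched into the pairs $\{A_z,B_{z+t}\}$. Each of the $T^2$ pairs $\{A_z,B_{z'}\}$ occurs in exactly one phase.

Every pair presents $M$ copies of one item. After the phase, an independent fair coin makes one member of the pair the \emph{owner} of that item. The phase is \emph{free} for the other member. The item of a pair in phase $t$ has
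\begin{itemize}
\item entry $1$ in each coordinate of $D_t$;
\item entry $y_{k,t}$ in each $k\in D_s$, for every $s<t$ that is free for both members of the pair;
\item entry $0$ elsewhere.
\end{itemize}

The load of a hidden bin is the sum of the items it owns, one copy of each. Before each phase, we check whether some item of the phase would raise a load of either member of its pair above $1$. If so, we \emph{abort} and present no further phases. Only a sum of tails can cause this. Indeed, the coordinates of $D_t$ are unused before phase $t$, and a hidden bin that owns an item of phase $t$ never receives a tail in $D_t$.

Taking $M$ copies of each hidden bin shows that $\Opt\le2TM$ for every outcome. The items of phase $t$, and the decision to abort, depend only on coins of earlier phases. The distribution of the input does not depend on the algorithm.

\begin{lemma}\label{lem:hidden}
Let $0<\varepsilon<1$, and let $\rho$ be the probability of not aborting. Put
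\[
r=\lceil40\varepsilon^{-2}\ln T\rceil,\qquad
\lambda=\min\Biggl\{b,\ \biggl(r+\sqrt{\frac2{(1-\varepsilon)bw}}\biggr)^{-1}\Biggr\}.
\]
Then every online algorithm has $\Ex[\Alg]\ge\rho\lambda T^2M/(1+1/T)$. Consequently its asymptotic ratio is at least $\rho\lambda T/(2+2/T)$.
\end{lemma}

\begin{proof}
We may fix the random bits of the algorithm. Consider the $i$-th bin that it opens, and let $s_1<s_2<\cdots$ be the phases in which this bin receives items. Call the bin \emph{bad} if there are an $l\ge r$ and a pair, occurring after phase $s_l$, such that fewer than $(1-\varepsilon)l/4$ of the phases $s_1,\dots,s_l$ are free for both members of the pair.

\noindent\textbf{Few bins are bad.}
Fix a pair that occurs in phase $t$. In a phase $s<t$, its two members belong to different pairs. So $s$ is free for both with probability $1/4$, independently of all earlier coins. Whether our bin receives an item in phase $s$ is determined by the earlier coins.

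Condition on the bin being opened. The indicators at those phases $s_1,s_2,\dots$ that precede $t$ then form an initial segment of a sequence of independent variables with mean $1/4$. By the Chernoff bound, the first $l$ of these sum to less than $(1-\varepsilon)l/4$ with probability at most $e^{-\varepsilon^2l/8}$. For $l\ge r$ this is at most $T^{-5}$.

There are $T^2$ pairs and at most $T$ values of $l$. So an opened bin is bad with probability at most $T^{-2}$. Every bin costs at least $1$, so the number $N_{\mathrm{bad}}$ of bad bins satisfies
\begin{equation}\label{eq:bad}
\Ex[N_{\mathrm{bad}}]\le T^{-2}\,\Ex[\Alg].
\end{equation}

\noindent\textbf{Other bins cost $\lambda$ per item.}
Consider a bin with $j$ items from $h$ distinct phases. If it holds an item of phase $s$, then every further entry in $D_s$ lies entirely in black space. Repeated phases thus contribute black volume at least $j-h$. This costs at least $\lambda(j-h)$.

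Suppose the bin is not bad, and let $r\le l<h$. Its first item of phase $s_{l+1}$ has tails on at least $(1-\varepsilon)l/4$ of the sets $D_{s_1},\dots,D_{s_l}$. These tails cost at least $cl$, where $c=(1-\varepsilon)bw/4$. Put $u=(h-r)^+$. The opening cost and the tails together cost at least
\[
1+c\sum_{l=r}^{h-1}l\ \ge\ 1+\frac{cu^2}2 .
\]
By the definition of $\lambda$, we have $1\ge\lambda r+\lambda/\sqrt{2c}$ and $\lambda\le\sqrt{2c}$. Therefore
\[
1+\frac{cu^2}2\ \ge\ \lambda r+\frac{\lambda^2}{2c}+\frac{cu^2}2\ \ge\ \lambda r+\lambda u\ \ge\ \lambda h .
\]
So a bin that is not bad costs at least $\lambda j$. A bad bin costs at least $\lambda(j-h)\ge\lambda j-T$, because $\lambda\le1$ and $h\le T$.

If we do not abort, there are $T^2M$ items, and $\Alg+TN_{\mathrm{bad}}\ge\lambda T^2M$. Taking expectations and using \eqref{eq:bad} proves the first claim. The second follows from $\Opt\le2TM$ as $M\to\infty$.
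\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}(a)}
Take $T=d$, $D_s=\{s\}$ and $y_{k,t}=w=1/d$. Tails never sum to more than $1$, so $\rho=1$. With $\varepsilon=1/2$, Lemma~\ref{lem:hidden} gives
\[
\CR\ge\frac13\min\Biggl\{bd,\ \frac{d}{\lceil160\ln d\rceil+2\sqrt{d/b}}\Biggr\}.
\]
If $bd\ge1$, then $bd\ge\sqrt{bd}$ and the claim follows. If $bd<1$, the claim is trivial.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}(b)}
We enlarge the tails until they nearly fill the hidden bins. Late phases then need fewer coordinates, since fewer items share their tail space. Fix $\varepsilon\in(0,1/4)$. Let $T=\lfloor\varepsilon^2d\rfloor$ and $u_s=(1+\varepsilon)T-s$, and take
\[
|D_s|=\Bigl\lfloor\frac{2du_s}{(1+\varepsilon)^2T^2}\Bigr\rfloor,\qquad
y_{k,t}=\frac4{u_s}\quad(k\in D_s,\ t>s).
\]
For large $d$ the tail sizes are at most $1$. Since $\sum_su_s<(1+\varepsilon)^2T^2/2$, fewer than $d$ coordinates are used. Since $u_s\ge\varepsilon T$, the quantity inside the floor is at least $1/\varepsilon$. We may therefore take
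\[
w=\frac{8(1-\varepsilon)d}{(1+\varepsilon)^2T^2}.
\]

\noindent\textbf{Aborting is unlikely.}
Think of all coins as flipped in advance, and fix a hidden bin and a phase $s$. Let $Y$ count the phases $t>s$ in which this bin is the owner and its partner is one for which $s$ is free. The partners are distinct and lie in distinct pairs of phase $s$. So all the coins involved are distinct, and $Y$ is binomial with parameters $T-s$ and $1/4$.

The bin receives at most $Y$ tails in each coordinate of $D_s$. It can cause an abort there only if
\[
Y+1>\frac{u_s}4=\frac{T-s}4+\frac{\varepsilon T}4 .
\]
For $T\ge8/\varepsilon$, Hoeffding's inequality bounds the probability of this by $e^{-\varepsilon^2T/32}$. Hence $\rho\ge1-2T^2e^{-\varepsilon^2T/32}=1-o(1)$.

\noindent\textbf{Knowing the peak does not help.}
At the end of the input, aborted or not, append $2TM$ items with entry $1$ in an unused coordinate and $0$ elsewhere. They fit in the copies of the hidden bins, and they cannot lower the algorithm's cost. Now $P=2TM$ for every outcome, so Lemma~\ref{lem:hidden} applies to algorithms that are told $P$.

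\noindent\textbf{The ratio.}
The square root in the definition of $\lambda$ equals
\[
\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{T}{2\sqrt{bd}} .
\]
For fixed $\varepsilon$ this is $\Theta(\sqrt{d/b})$. By our assumptions it dominates both $r=O(\ln d)$ and $1/b$. Lemma~\ref{lem:hidden} therefore gives
\[
\CRP\ge(1-o(1))\,\frac{1-\varepsilon}{1+\varepsilon}\,\sqrt{bd}.
\]
Since $\varepsilon$ is arbitrary, the claim follows.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}(c)}
Let $q=\min\{d,\lceil1/\eta\rceil-1\}$. Then $q\ge1$, $1/q>\eta$ and $q\ge\min\{d,1/(2\eta)\}$. Let $T=\lfloor\sqrt{qd}/2\rfloor$. The claim is trivial if $T<2$.

Give each $D_s$ exactly $\lceil T/q\rceil$ coordinates. This uses at most $T^2/q+T\le d$ coordinates. Let $y_{k,t}=1/q$ if $k$ is the $\lceil t/q\rceil$-th coordinate of $D_s$, and let $y_{k,t}=0$ otherwise. Each coordinate receives tails from at most $q$ phases, so $\rho=1$. We take $w=1/q$.

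All loads are multiples of $1/q>\eta$, so no feasible bin has black volume. The cost of the algorithm's packing is thus the same at every price, and we may apply Lemma~\ref{lem:hidden} with $b$ arbitrarily large. With $\varepsilon=1/2$ this gives $\CR\ge T/(3\lceil160\ln T\rceil)$.\qed

\section{Convex Costs}

\subsection{Summary of results}

We now charge a bin $1+\sum_kg(L_k)$, in rescaled units and with the same capacity $1+\eta$.

\begin{theorem}\label{thm:convex}
Fix $0<G<1$ and a convex function $g:[0,1+\eta]\to[0,\infty)$ that is zero on $[0,1]$ and positive on $(1,1+\eta]$. Then the optimal asymptotic competitive ratio is $\Theta(\sqrt d)$ for both deterministic and randomized algorithms. The hidden constants depend on $G$ and $g$.
\end{theorem}

Some green space and some black space are both needed. With $G=1$ we are back at vector bin packing. With $G=0$ and a linear penalty, \FF has ratio at most $1+2/\beta$ for every $d$. This is because any two of its bins have volume greater than $1$ together, and every packing pays $\beta$ per unit of volume.

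\subsection{Proofs}

\subsubsection{Upper bound}
Let $\theta=\min\{\eta,1\}/3$ and $U=\sum_{i,k}g(a_{ik})$. A convex function with $g(0)=0$ is superadditive, so $U\le\Opt$. Also $P\le(1+\eta)\Opt$.

Pack every item with an entry above $1+\theta$ alone. There are at most $U/g(1+\theta)$ such items. Pack the others by \OF with $\tau=1/\sqrt d$, with one change. The selected bin is replaced when its truncated load $x$, including the new item, would have $\sum_k(x_k-1)^+>\theta$. As in the proof of Theorem~\ref{thm:overlap}, there are at most $\sqrt dP+1$ active bins and at most $\sqrt dP/\theta$ replacements. The sum of $(x_k-1)^+$ over all bins and coordinates is at most $\sqrt dP$.

In these bins $x_k\le1+\theta<2$, so each coordinate has at most one entry above $1$. Hence $L_k\le1+2\theta<1+\eta$, and the packing is feasible. Let $\Lambda$ be the Lipschitz constant of $g$ on $[0,1+2\theta]$, which is finite by convexity. If an item $i$ in the bin has $a_{ik}>1$, then $L_k=a_{ik}+(x_k-1)$, and so $g(L_k)\le g(a_{ik})+\Lambda(x_k-1)$. Otherwise $g(L_k)\le\Lambda(x_k-1)^+$. In total,
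\[
\Alg\le1+\Bigl(1+\frac1\theta+\Lambda\Bigr)\sqrt d\,P+\Bigl(1+\frac1{g(1+\theta)}\Bigr)U
\le1+O(\sqrt d)\cdot\Opt .
\]

\subsubsection{Lower bound}
We use $0/1$ vectors. Two such items \emph{conflict} if they have a $1$ in a common coordinate. Placing an item with a conflicting item is infeasible if $\eta<1$. Otherwise it costs at least $g(2)$, by convexity. Sending every such item to a bin of its own gives an online algorithm whose bins are free of conflicts. The number of these bins is at most a constant times the original cost. So it suffices to bound the number of bins of a conflict-free algorithm.

\noindent\textbf{The input.}
For large $d$, Bertrand's postulate gives an odd prime $p=\Omega(\sqrt d)$ with $5p^2/2\le d$. There is one item for each point $(x,y)\in\mathbb F_p^2$, presented in $M$ copies. It arrives in phase $y-x\in\{0,\dots,p-1\}$. After its phase, an independent fair coin makes either $A_x$ or $B_y$ its owner. We use two kinds of coordinates.

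\emph{Line coordinates.} There is one for each of the $p(p-1)$ lines that are neither horizontal nor vertical. An item has a $1$ in the coordinates of the lines through its point.

\emph{Test coordinates.} For each two phases $s<t$ there are three, $(s,t,1)$, $(s,t,2)$ and $(s,t,3)$. The edges $\{x,\,x+t-s\}$ form a cycle on $\mathbb F_p$. Fix a proper $3$-coloring $\chi_{s,t}$ of it. The entries in these coordinates are $0$ except as follows.
\begin{itemize}
\item The item $(x,x+s)$ of phase $s$ has a $1$ in $(s,t,\chi_{s,t}(x))$.
\item The item $(x,y)$ of phase $t$ has a $1$ in $(s,t,\chi_{s,t}(x))$ if $A_x$ does not own $(x,x+s)$. It has a $1$ in $(s,t,\chi_{s,t}(y-s))$ if $B_y$ does not own $(y-s,y)$.
\end{itemize}
There are $5p(p-1)/2\le d$ coordinates in all. Every item depends only on coins of earlier phases.

\noindent\textbf{The optimum.}
Two items with the same owner lie in one column or one row, so they share no line coordinate. They arrive in different phases $s<t$, and the only test coordinates they could share are those of this pair of phases.

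Suppose the owner is $A_x$, and let the later item be $(x,y)$. The earlier item uses the color $\chi_{s,t}(x)$. The later item can use only $\chi_{s,t}(y-s)=\chi_{s,t}(x+t-s)$, which is different. The case of $B_y$ is symmetric. Hence $\Opt\le2pM$.

\noindent\textbf{The algorithm.}
Fix its random bits. Two items conflict on a line coordinate unless they are distinct points of one row or one column. So the items of a conflict-free bin all lie in one row or all in one column, and they come from distinct phases. The second item decides which case holds.

Say the bin lies in column $x$. If it holds an item that $A_x$ does not own, then a test coordinate puts that item in conflict with every later item of the column. Each item is placed before its coin is flipped. So from the second item on, each item ends the growth of the bin with conditional probability at least $1/2$. Rows are symmetric.

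An opened bin thus reaches $j\ge2$ items with probability at most $2^{-(j-2)}$, and its expected size is at most $3$. There are $p^2M$ items, so the expected number of bins is at least $p^2M/3$. This is at least $p/6$ times the bound $2pM$ on \Opt. Letting $M\to\infty$ completes the proof.\qed

\section{Concluding Remarks and Future Directions}

With many resources, the option to overfill changes the order of the competitive ratio from nearly $d$ to $\sqrt d$. To obtain this gain, an algorithm has to judge a bin by its overlap with the arriving item. A threshold on its fullest coordinate is not enough.

Several gaps remain. Without knowledge of the peak, we place the leading constant only between $1$ and $\sqrt2$, and only as $\beta\to\infty$ in the range of Corollary~\ref{cor:main}(3). For $\beta G\ge1$, our bounds can differ by a factor $O(\ln d)$ when $\beta(1-G)<1$ or $\beta G>d/\ln^2d$. For $\beta G<1$ we determine the order in $d$ but not the full dependence on $\beta$ and $G$. It would also be useful to know how the square-root law changes when jobs depart, or when bins have different green levels.

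\end{document}
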